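\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amssymb}

\begin{document}

\begin{center}
{\Large ZUBKOV--SEROV INEQUALITIES\\ FOR THE EMPIRICAL DISTRIBUTION FUNCTION:\\[1mm] ONE-SIDED BOUNDARIES NEAR THE DIAGONAL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} The Zubkov--Serov inequalities place a normal probability between two adjacent values of a binomial distribution function. We extend them from one value of $p$ to the joint law of the binomial counts $X_{n,p_1},\ldots,X_{n,p_d}$ of a uniform sample, that is, to the probability that the empirical distribution function stays below a boundary. The bounds are probabilities for a standardized Brownian bridge at explicitly corrected times. They have the same levels and the same shift by one as for $d=1$, and no remainder term. The numbers $n$ and $d$ are arbitrary. For $d\geqslant2$ the boundary must be near the diagonal (an explicit total variation is at most $1/10$), and the upper bound also needs a Lipschitz-type condition. For a fixed Lipschitz shape of the boundary, away from the ends of $[0,1]$, this gives the crossing probability with vanishing relative error up to $o(\sqrt n/\ln n)$ standard deviations.
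\end{quote}

\bigskip

Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$, and let $X_{n,p}$ be the number of $i$ with $U_i\leqslant p$. For each $p$ this variable is binomial with parameters $(n,p)$, and $p\mapsto X_{n,p}/n$ is the empirical distribution function. Write $\Phi$ for the standard normal distribution function and put
$$
H(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},\qquad w(x,p)={\rm sgn}(x-p)\sqrt{2H(x,p)}.
$$
Zubkov and Serov \cite{ZS}, completing the work of Alfers and Dinges \cite{AD}, proved that for $1\leqslant k\leqslant n-1$ and $0<p<1$
\begin{equation}
\mathbf P\{X_{n,p}<k\}\leqslant\Phi\left(\sqrt n\,w(\tfrac kn,p)\right)\leqslant\mathbf P\{X_{n,p}\leqslant k\}.\label{ZS}
\end{equation}
Harremo\"es \cite{Har} later obtained comparisons of the same kind between the binomial and Poisson laws, and between the negative binomial and gamma laws. Other bounds for a single binomial or beta probability are given in \cite{HD}, \cite{ZLH}.

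Goodness-of-fit tests and confidence bands require the probability that $X_{n,p_j}\leqslant k_j$ for many $j$ at once. It can be written as a large determinant \cite{St}. Massart \cite{Mas} bounded the probability of crossing a line parallel to the diagonal by the corresponding probability for the Brownian bridge; see also Reeve \cite{Re}. This is a bound in one direction and for one shape of the boundary. The coupling of Koml\'os, Major and Tusn\'ady \cite{KMT} applies to every boundary, but it leaves an additive error, and for a probability of size $e^{-z^2/2}$ it requires a shift of the $k_j$ of order $\ln n+z^2$. Asymptotic approximations for curved boundaries, including those of Berk and Jones \cite{BJ}, were given by Li and Siegmund \cite{LS}.

We show that for boundaries near the diagonal both inequalities (\ref{ZS}) hold jointly for any number of points, with the same shift by one and with no error term. We know of no earlier bounds of this kind for the empirical distribution function. The proof lets the sample size grow continuously, keeps the normal levels fixed, and shows that the probability changes monotonically. The general idea of differentiating an orthant probability along a path goes back to Plackett \cite{Pl} and Slepian \cite{Sl}.

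Let $Z(\theta)$, $\theta\in\mathbb R$, be the centered stationary Gaussian process with covariance $e^{-|\theta-\theta'|/2}$. Equivalently, $Z(\ln\frac x{1-x})=W^0(x)/\sqrt{x(1-x)}$, where $W^0$ is the Brownian bridge. The norm $\|\cdot\|$ on $\mathbb R^2$ is the sum of the absolute values of the coordinates.

\medskip

\textbf{Theorem.} \textit{Let $1\leqslant k_1<\ldots<k_d\leqslant n-1$ be integers and $p_1,\ldots,p_d\in(0,1)$. Put $y_0=(0,0)$ and, for $1\leqslant j\leqslant d$,
\begin{gather*}
x_j=\frac{k_j}n,\qquad \theta_j=\ln\frac{x_j}{1-x_j},\qquad z_j=\sqrt n\,w(x_j,p_j),\\
y_j=\frac{z_j}{\sqrt n}\left(e^{-\theta_j/2},e^{\theta_j/2}\right),\qquad v_j=\|y_j-y_{j-1}\|,\qquad c_j=4(v_1+\ldots+v_j).
\end{gather*}
Suppose that $d=1$ or that $V=v_1+\ldots+v_d\leqslant\frac1{10}$. Then
\begin{equation}
\mathbf P\{X_{n,p_j}\leqslant k_j,\ 1\leqslant j\leqslant d\}\geqslant\mathbf P\{Z(\theta_j+c_j)\leqslant z_j,\ 1\leqslant j\leqslant d\}.\label{low}
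\end{equation}
If, in addition, $4v_j\leqslant\theta_j-\theta_{j-1}$ for $2\leqslant j\leqslant d$, then}
\begin{equation}
\mathbf P\{X_{n,p_j}<k_j,\ 1\leqslant j\leqslant d\}\leqslant\mathbf P\{Z(\theta_j-c_j)\leqslant z_j,\ 1\leqslant j\leqslant d\}.\label{up}
\end{equation}

\medskip

For $d=1$ both right-hand sides equal $\Phi(z_1)$, and the theorem is (\ref{ZS}). If $p_j=k_j/n$ for all $j$, then $V=0$, so for every $n$ and every set of points
$$
\mathbf P\{X_{n,k_j/n}<k_j\ \forall j\}\leqslant\mathbf P\{W^0(k_j/n)\leqslant0\ \forall j\}\leqslant\mathbf P\{X_{n,k_j/n}\leqslant k_j\ \forall j\}.
$$
In general $V$ depends only on the points $(p_j,x_j)$ and not on $n$. Hence the condition $V\leqslant\frac1{10}$ admits levels $z_j$ of order $\sqrt n$, that is, exponentially small probabilities.

Inequality (\ref{low}), and inequality (\ref{up}) with $k_j+1$ in place of $k_j$, bound the same probability. The next statement shows how accurately they determine it.

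\medskip

\textbf{Corollary.} \textit{Let $0<\eta<\frac12$ and let $u$ be a positive Lipschitz function on $[\eta,1-\eta]$. There are positive constants $r_0$ and $C$, depending only on $\eta$ and $u$, with the following property. If all $x_j=k_j/n$ lie in $[\eta,1-\eta]$ and
$$
p_j=x_j-\frac{r\,u(x_j)}{\sqrt n},\qquad 1\leqslant r\leqslant r_0\sqrt n,
$$
then, for any number of points,}
$$
\left|\Phi^{-1}\bigl(\mathbf P\{X_{n,p_j}\leqslant k_j\ \forall j\}\bigr)-\Phi^{-1}\bigl(\mathbf P\{Z(\theta_j)\leqslant z_j\ \forall j\}\bigr)\right|\leqslant\frac{C\ln(1+r)}{\sqrt n}.
$$

\medskip

Both values of $\Phi^{-1}$ here are $O(r)$. So for bounded $r$ the two probabilities differ by $O(n^{-1/2})$, and for $r=o(\sqrt n/\ln n)$ the ratio of their complements tends to $1$.

\medskip

\textsl{Proof of the theorem.} By (\ref{ZS}) we may assume that $V\leqslant\frac1{10}$. We treat both bounds together: let $\iota=1$ for (\ref{low}) and $\iota=0$ for (\ref{up}).

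Let $N\geqslant n$ be real, and let $a_j=a_j(N)$ and $p_j=p_j(N)\in(0,1)$ be smooth functions which at $N=n$ equal $k_j$ and the given $p_j$. A dot denotes the derivative in $N$. Put
\begin{gather*}
b_j=N-a_j,\quad q_j=1-p_j,\quad \xi_j=\dot a_j,\quad \alpha_j=a_j+\iota,\quad\bar\alpha_j=b_j+1-\iota,\\
\alpha_0=0,\quad\alpha_{d+1}=N+1,\qquad\gamma_i=\alpha_i-\alpha_{i-1},\quad1\leqslant i\leqslant d+1.
\end{gather*}
Let $(Y_1,Y_2-Y_1,\ldots,1-Y_d)$ have the Dirichlet distribution with parameters $\gamma_1,\ldots,\gamma_{d+1}$, and let
$$
F(N)=\mathbf P\{Y_j>p_j,\ 1\leqslant j\leqslant d\}.
$$
At $N=n$ the $Y_j$ are distributed as the order statistics of $U_1,\ldots,U_n$ with indices $k_j+\iota$. Hence $F(n)$ is the left-hand side of (\ref{low}) or (\ref{up}). Finally, put
$$
g_j(s)=\frac{\xi_j}{p_js+a_j}-\frac{1-\xi_j}{q_js+b_j},\qquad s>0.
$$

We shall show that $\dot F\leqslant0$ for $\iota=1$, and $\dot F\geqslant0$ for $\iota=0$, under three conditions:

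\smallskip

a) $\sqrt N\,w(a_j/N,p_j)=z_j$ for all $N$ and $j$;

b) all $\gamma_i\geqslant1$ and all $\xi_j\in[0,1]$;

c) $0\leqslant g_1\leqslant\ldots\leqslant g_d$ if $\iota=1$, and $0\geqslant g_1\geqslant\ldots\geqslant g_d$ if $\iota=0$.

\smallskip

\noindent After that we construct such a path and find the limit of $F(N)$.

\smallskip

\textit{1. Two telescoping identities.} Let $\kappa_i(t)=t^{\gamma_i-1}/\Gamma(\gamma_i)$ and $e_s(t)=e^{-st}$ for $t>0$, both being zero for $t\leqslant0$. Define $f_1=\kappa_1$, $\bar f_d(t)=\kappa_{d+1}(1-t)$ and
$$
f_{j+1}(t)=\int_{p_j}^1\kappa_{j+1}(t-t')f_j(t')\,dt',\qquad
\bar f_{j-1}(t)=\int_{p_j}^1\kappa_j(t'-t)\bar f_j(t')\,dt'.
$$
Since $\gamma_i\geqslant1$, these functions are bounded on $[0,1]$, each $f_j$ is nondecreasing, and each $\bar f_j$ is nonincreasing. For $M=F/\Gamma(N+1)$ we have
$$
M=f_{d+1}(1)=\int_{p_j}^1f_j\bar f_j\,dt,\qquad
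\frac{\partial M}{\partial p_j}=-\pi_j,\quad\text{where }\pi_j=f_j(p_j)\bar f_j(p_j).
$$

Let $I_j$ be the indicator of $(p_j,1)$. Starting from $\ell_1=0$ and $\bar\ell_d=0$, define nonnegative measures and functions by
\begin{align*}
\nu_j&=p_jf_j(p_j)\,\delta_{p_j}+I_j\ell_j\,dt,&\ell_{j+1}(t)&=\int\kappa_{j+1}(t-t')\,\nu_j(dt'),\\
\bar\nu_j&=q_j\bar f_j(p_j)\,\delta_{p_j}+I_j\bar\ell_j\,dt,&\bar\ell_{j-1}(t)&=\int\kappa_j(t'-t)\,\bar\nu_j(dt').
\end{align*}
Then, in the sense of distributions on $(0,1)$,
\begin{equation}
(tf_j)'=\alpha_jf_j+\ell_j,\qquad ((1-t)\bar f_j)'=-\bar\alpha_j\bar f_j+\bar\ell_j.\label{euler}
\end{equation}
Indeed, $(t\kappa_i)'=\gamma_i\kappa_i$, which gives (\ref{euler}) for $f_1$ and $\bar f_d$. If it holds for $f_j$, then $(tI_jf_j)'=\alpha_jI_jf_j+\nu_j$. Writing $t=t'+(t-t')$ in the integral for $tf_{j+1}(t)$, we get
$$
(tf_{j+1})'=\kappa_{j+1}*(tI_jf_j)'+\gamma_{j+1}f_{j+1}=\alpha_{j+1}f_{j+1}+\ell_{j+1}.
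$$
The second identity follows in the same way from $1-t=(1-t')+(t'-t)$.

For $s>0$ introduce the nonnegative functions
\begin{align*}
\psi_j(s)&=\int_0^{p_j}e^{-s(p_j-t)}f_j(t)\,dt,&L_j(s)&=\int_0^{p_j}(st+\alpha_j)e^{-s(p_j-t)}f_j(t)\,dt,\\
\bar\psi_j(s)&=\int_{p_j}^1e^{-s(t-p_j)}\bar f_j(t)\,dt,&\bar L_j(s)&=\int_{p_j}^1(s(1-t)+\bar\alpha_j)e^{-s(t-p_j)}\bar f_j(t)\,dt.
\end{align*}
The first line is used also for $j=d+1$, with $p_{d+1}=1$. Clearly
\begin{equation}
L_j=(p_js+\alpha_j)\psi_j+s\psi_j',\qquad\bar L_j=(q_js+\bar\alpha_j)\bar\psi_j+s\bar\psi_j'.\label{Lpsi}
\end{equation}
Integration by parts in (\ref{euler}) gives
\begin{equation}
\int_0^{p_j}e^{-s(p_j-t)}\ell_j\,dt=p_jf_j(p_j)-L_j,\qquad
\int_{p_j}^1e^{-s(t-p_j)}\bar\ell_j\,dt=\bar L_j-q_j\bar f_j(p_j).\label{parts}
\end{equation}

For two measures (or densities) on $[0,1]$ write
$$
\langle\mu,\bar\mu\rangle=\iint e_s(t'-t)\,\mu(dt)\,\bar\mu(dt').
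$$
Put $S_j=\langle\nu_j,\bar\ell_j\rangle$, $T_j=\langle\nu_j,\bar f_j\rangle$ and $S_0=T_0=0$. Convolutions with $e_s$ and $\kappa_j$ commute, so
$$
S_{j-1}=\langle\ell_j,\bar\nu_j\rangle,\qquad T_{j-1}=\langle\ell_j,I_j\bar f_j\rangle,\qquad 1\leqslant j\leqslant d.
$$
In the differences $S_j-S_{j-1}$ and $T_j-T_{j-1}$ the terms containing $I_j\ell_j$ cancel. By (\ref{parts}), what remains is
\begin{align*}
S_j-S_{j-1}&=p_jf_j(p_j)\bigl(\bar L_j-q_j\bar f_j(p_j)\bigr)-\bigl(p_jf_j(p_j)-L_j\bigr)\bar L_j,\\
T_j-T_{j-1}&=p_jf_j(p_j)\bar\psi_j-\bigl(p_jf_j(p_j)-L_j\bigr)\bar\psi_j.
\end{align*}
Moreover, $S_d=0$ and $T_d=(e_s*\ell_{d+1})(1)=M-L_{d+1}$. Therefore
\begin{gather}
L_j\bar L_j=p_jq_j\pi_j+S_j-S_{j-1},\qquad S_j\geqslant0,\quad S_0=S_d=0,\label{S}\\
L_{d+1}=M-\sum_{j=1}^dL_j\bar\psi_j.\label{T}
\end{gather}

\smallskip

\textit{2. The derivative of $F$.} For $0<t\leqslant1$ and $R\to\infty$,
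\begin{align*}
\int_0^R(\kappa_i*e_s)(t)\,ds-\kappa_i(t)\ln R&=\kappa_i(t)\left(\int_0^1(1-h)^{\gamma_i-1}\frac{1-e^{-Rth}}h\,dh-\ln R\right)\\
&\to\kappa_i(t)\left(\ln t-\frac{\Gamma'(\gamma_i)}{\Gamma(\gamma_i)}\right)=\frac{\partial\kappa_i(t)}{\partial\gamma_i}.
\end{align*}
The first bracket is $O(1+|\ln t|)$ uniformly in $R\geqslant1$. Let $E_i(s)$ be the value of $M$ when $\kappa_i$ is replaced by $\kappa_i*e_s$. By dominated convergence,
$$
\frac{\partial M}{\partial\gamma_i}=\lim_{R\to\infty}\left(\int_0^RE_i\,ds-M\ln R\right).
$$
We have $E_j=\langle f_j,I_j\bar f_j\rangle$ and $E_{j+1}=\langle I_jf_j,\bar f_j\rangle$. Hence $E_j-E_{j+1}=\psi_j\bar\psi_j$, and also $E_{d+1}=\psi_{d+1}$. Since $\dot\gamma_i=\xi_i-\xi_{i-1}$ with $\xi_0=0$, $\xi_{d+1}=1$, summation by parts gives
\begin{equation}
\dot M=\lim_{R\to\infty}\left(\int_0^R\Bigl(\psi_{d+1}+\sum_{j=1}^d\xi_j\psi_j\bar\psi_j\Bigr)ds-M\ln R\right)-\sum_{j=1}^d\dot p_j\pi_j.\label{dM}
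\end{equation}

The function $\omega(s)=\int_0^\infty(1+h)^{-N-1}e^{-sh}\,dh$ is positive and decreasing, and it satisfies $(s+N)\omega-s\omega'=1$. Thus
\begin{equation}
0<\omega(s)<\frac1{s+N}.\label{omega}
\end{equation}
The same equation shows that for any smooth $\psi$ on $[0,\infty)$ tending to zero at infinity
$$
\int_0^R\psi\,ds=\int_0^R\omega\bigl((s+N+1)\psi+s\psi'\bigr)\,ds+o(1).
$$
By (\ref{Lpsi}), the expression $(s+N+1)\psi+s\psi'$ equals $L_{d+1}$ for $\psi=\psi_{d+1}$, and equals $L_j\bar\psi_j+\psi_j\bar L_j$ for $\psi=\psi_j\bar\psi_j$. Substitute this in (\ref{dM}) and use (\ref{T}). The term $M$ in (\ref{T}) contributes $M\lim_R(\int_0^R\omega\,ds-\ln R)$. This limit equals $-\Gamma'(N+1)/\Gamma(N+1)$, as the same computation shows for $d=0$, when $M=1/\Gamma(N+1)$. We obtain
\begin{equation}
\frac{\dot F}{\Gamma(N+1)}=\sum_{j=1}^d\left(\int_0^\infty\omega\bigl(\xi_j\psi_j\bar L_j-(1-\xi_j)L_j\bar\psi_j\bigr)\,ds-\dot p_j\pi_j\right).\label{dF}
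\end{equation}
The integrals here and below converge, because $L_j,\bar L_j,S_j$ are bounded and $\omega,\psi_j,\bar\psi_j,g_j$ are $O(1/(1+s))$.

\smallskip

\textit{3. The sign of the derivative.} We have
\begin{align*}
L_j-(p_js+a_j)\psi_j&=\int_0^\infty(\iota-sh)e^{-sh}f_j(p_j-h)\,dh,\\
\bar L_j-(q_js+b_j)\bar\psi_j&=\int_0^\infty(1-\iota-sh)e^{-sh}\bar f_j(p_j+h)\,dh.
\end{align*}
The function $(1-sh)e^{-sh}$ has zero integral over $h>0$ and changes sign once, from plus to minus. So its integral against a nonincreasing function is nonnegative. Thus for $\iota=1$ the first difference is nonnegative and the second is nonpositive, and for $\iota=0$ the signs are opposite. Since $0\leqslant\xi_j\leqslant1$, for $\iota=1$ we get
\begin{equation}
\xi_j\psi_j\bar L_j-(1-\xi_j)L_j\bar\psi_j\leqslant g_jL_j\bar L_j,\label{key}
\end{equation}
and for $\iota=0$ the reverse inequality holds.

Next, condition a) implies
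\begin{equation}
\dot p_j=p_jq_j\int_0^\infty\frac{g_j(s)}{s+N}\,ds.\label{dp}
\end{equation}
To see this, omit the index and put $x=a/N$. If $z\neq0$, then $x\neq p$, and differentiating the constant $NH(x,p)$ gives
$$
\frac{\dot p}{pq}=\frac1{N(x-p)}\left(\xi\ln\frac xp+(1-\xi)\ln\frac{1-x}q\right),
$$
which is the value of the integral in (\ref{dp}). If $z=0$, then $p=x$ for all $N$, and both sides of (\ref{dp}) equal $(\xi-x)/N$.

Now (\ref{dF}), (\ref{key}), (\ref{dp}) and (\ref{S}) give, for $\iota=1$,
$$
\frac{\dot F}{\Gamma(N+1)}\leqslant-\sum_{j=1}^dp_jq_j\pi_j\int_0^\infty\Bigl(\frac1{s+N}-\omega\Bigr)g_j\,ds-\sum_{j=1}^{d-1}\int_0^\infty\omega\,(g_{j+1}-g_j)S_j\,ds,
$$
and the reverse inequality for $\iota=0$. By (\ref{omega}) and c), $\dot F\leqslant0$ in the first case and $\dot F\geqslant0$ in the second.

\smallskip

\textit{4. Construction of the path.} Put $\sigma=2\iota-1$ and $\varepsilon=\sqrt{n/N}$. Define $x_j(N)$, $a_j(N)$ and $p_j(N)$ by
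\begin{gather*}
\theta_j(N)=\ln\frac{x_j(N)}{1-x_j(N)}=\theta_j+\sigma(1-\varepsilon)c_j,\\
a_j(N)=Nx_j(N),\qquad w(x_j(N),p_j(N))=z_j/\sqrt N.
\end{gather*}
The function $w$ is smooth, and $w(x,\cdot)$ is a diffeomorphism of $(0,1)$ onto $\mathbb R$. So the path is well defined and smooth, and a) holds.

Differentiation gives
$$
\xi_j=x_j(N)+B_j\,x_j(N)(1-x_j(N)),\qquad B_j=\tfrac12\sigma\varepsilon c_j,\quad|B_j|\leqslant\varepsilon/5.
$$
Hence $0<\xi_j<1$. As a function of $(\theta,B)$, the quantity $\xi$ has the differential
$$
x(1-x)\bigl((1+B(1-2x))\,d\theta+dB\bigr).
$$
For $\sigma=1$ both $\theta_j(N)$ and $B_j$ are nondecreasing in $j$. For $\sigma=-1$ the additional hypothesis of the theorem gives $\theta_j(N)-\theta_{j-1}(N)\geqslant4\varepsilon v_j=2|B_j-B_{j-1}|$. In both cases $\xi_{j-1}\leqslant\xi_j$. So all $\gamma_i$ are nondecreasing in $N$. They are at least $1$ at $N=n$, and b) follows.

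To check c), attach to a pair $(x,p)$ the vector
$$
A=(A',A'')=\left(\frac{x-p}x,\ \frac{x-p}{1-x}\right),
$$
and let $A_j$ correspond to $(x_j(N),p_j(N))$. For $t=s/(s+N)$ we have $ps+a=(s+N)x(1-tA')$ and $qs+b=(s+N)(1-x)(1+tA'')$. Therefore
$$
(s+N)g_j(s)=G_t(B_j,A_j),\qquad G_t(B,A)=\frac{B+t(A'+A'')}{(1-tA')(1+tA'')}.
$$
Put $c_0=B_0=0$ and $A_0=(0,0)$. It is enough to prove that
\begin{equation}
\sigma\bigl(G_t(B_j,A_j)-G_t(B_{j-1},A_{j-1})\bigr)\geqslant0,\qquad1\leqslant j\leqslant d,\quad0<t<1.\label{G}
\end{equation}

The formula $H(x,p)=\int_p^x\frac{x-h}{h(1-h)}\,dh$ shows that
$$
y_j(N):=\frac{z_j}{\sqrt N}\left(e^{-\theta_j(N)/2},e^{\theta_j(N)/2}\right)=A_j\sqrt{m(A_j)},
$$
where
$$
m(A)=\int_0^1\frac{2t\,dt}{(1-tA')(1+tA'')}.
$$
Put also $y_0(N)=(0,0)$. The vector $y_j(N)$ is obtained from $y_j$ by multiplying the coordinates by $\varepsilon e^{\mp\sigma(1-\varepsilon)c_j/2}$. Since $\|y_j\|\leqslant\frac1{10}$, $c_j\leqslant\frac25$ and $c_j-c_{j-1}=4v_j$, we have
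\begin{gather*}
\|y_j(N)\|\leqslant\varepsilon e^{(1-\varepsilon)/5}\|y_j\|\leqslant\tfrac1{10},\\
\|y_j(N)-y_{j-1}(N)\|\leqslant\varepsilon e^{(1-\varepsilon)/5}\bigl(v_j+2v_j\|y_{j-1}\|\bigr)\leqslant\tfrac65\,\varepsilon e^{(1-\varepsilon)/5}v_j.
\end{gather*}

The coordinates of $A_j$ have the same sign, so $m(A_j)\geqslant1/(1+\|A_j\|)$. Thus $\|A_j\|/\sqrt{1+\|A_j\|}\leqslant\frac1{10}$, which gives $\|A_j\|\leqslant\frac19$ and $m(A_j)\geqslant\frac9{10}$. On the convex set $\|A\|\leqslant\frac19$ the partial derivatives of $\ln m$ are at most $\frac98$ in absolute value. Denote $A_{j-1},A_j$ by $A,\tilde A$ in such an order that $m(A)\leqslant m(\tilde A)$. Then
\begin{align*}
\|\tilde A-A\|&\leqslant\frac{\|y_j(N)-y_{j-1}(N)\|}{\sqrt{m(\tilde A)}}+\|A\|\left(1-\sqrt{\frac{m(A)}{m(\tilde A)}}\right)\\
&\leqslant\sqrt{\tfrac{10}9}\,\|y_j(N)-y_{j-1}(N)\|+\tfrac1{16}\|\tilde A-A\|.
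\end{align*}
As $\frac{16}{15}\sqrt{10/9}<\frac98$, it follows that
\begin{equation}
\|A_j-A_{j-1}\|\leqslant\tfrac98\cdot\tfrac65\,\varepsilon e^{(1-\varepsilon)/5}v_j.\label{dA}
\end{equation}

On the convex set $|B|\leqslant\varepsilon/5$, $\|A\|\leqslant\frac19$ we have $\partial G_t/\partial B>0$ and
$$
\frac{\partial G_t}{\partial A'}=\frac{t(1+B+tA'')}{1-tA'}\,\frac{\partial G_t}{\partial B},\qquad
\frac{\partial G_t}{\partial A''}=\frac{t(1-B-tA')}{1+tA''}\,\frac{\partial G_t}{\partial B}.
$$
Both coefficients are at most $(1+|B|)/(1-\|A\|)\leqslant\frac98e^{\varepsilon/5}$ in absolute value. Also $\sigma(B_j-B_{j-1})=2\varepsilon v_j$. By (\ref{dA}), the derivative of $\sigma G_t$ along the segment from $(B_{j-1},A_{j-1})$ to $(B_j,A_j)$ is at least
$$
\varepsilon v_j\left(2-\left(\tfrac98\right)^2\tfrac65\,e^{1/5}\right)\frac{\partial G_t}{\partial B}.
$$
This is nonnegative, because $(\frac98)^2\frac65e^{1/5}<1.86$. So (\ref{G}) and c) hold.

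\smallskip

\textit{5. The limit.} As $N\to\infty$, $x_j(N)$ tends to the point $x_j^*$ with $\ln\frac{x_j^*}{1-x_j^*}=\theta_j+\sigma c_j$. By a),
$$
\sqrt N\,(x_j(N)-p_j(N))\to z_j\sqrt{x_j^*(1-x_j^*)}.
$$
Represent the $Y_j$ as ratios of sums of independent gamma variables. The central limit theorem shows that the vector $\bigl(\sqrt N(x_j(N)-Y_j)\bigr)_j$ converges in distribution to $(W^0(x_j^*))_j$. Hence
$$
F(N)\to\mathbf P\{Z(\theta_j+\sigma c_j)\leqslant z_j,\ 1\leqslant j\leqslant d\}.
$$
Together with the monotonicity of $F$, this gives (\ref{low}) and (\ref{up}). \qed

\medskip

\textsl{Proof of the corollary.} Below, the constants $C$ depend only on $\eta$ and $u$. For $\zeta\in\mathbb R^d$ and $\frac12\leqslant\lambda\leqslant\frac32$ put
$$
Q(\zeta,\lambda)=\mathbf P\{Z(\lambda\theta_j)\leqslant\zeta_j\ \forall j\},\qquad h=\Phi^{-1}(Q).
$$
Write $\partial_j=\partial/\partial\zeta_j$, $D=\sum_j\partial_j$, $\mathbf 1=(1,\ldots,1)$ and $\rho_{ij}=e^{-\lambda|\theta_i-\theta_j|/2}$. By Plackett's identity \cite{Pl}, the derivative of a normal distribution function in the correlation $\rho_{ij}$, $i<j$, equals its mixed derivative in $\zeta_i,\zeta_j$. In particular, it is nonnegative \cite{Sl}.

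If $r_0$ is small, the points $(x_j,p_j)$ and $(x_j+\frac1n,p_j)$ lie in a fixed compact square inside $(0,1)^2$. There $w(x,p)$ is $x-p$ times a smooth positive function. So for both sets of points
$$
v_1\leqslant\frac{Cr}{\sqrt n},\qquad v_j\leqslant\frac{Cr}{\sqrt n}(\theta_j-\theta_{j-1}),\quad j\geqslant2,
$$
and the theorem applies to both. Passing from $k_j$ to $k_j+1$ changes $z_j$ by $O(n^{-1/2})$ and multiplies $\theta_j-\theta_{j-1}$ by $1+O(1/n)$. With $z=(z_1,\ldots,z_d)$ and $\delta=Cr/\sqrt n\leqslant\frac12$, monotonicity in the correlations gives
\begin{equation}
h(z,1+\delta)\leqslant\Phi^{-1}\bigl(\mathbf P\{X_{n,p_j}\leqslant k_j\ \forall j\}\bigr)\leqslant h(z+Cn^{-1/2}\mathbf 1,1-\delta).\label{sand}
\end{equation}
Also $r/C\leqslant z_*\leqslant Cr$, where $z_*=\min_jz_j$.

We use two known facts. First, Ehrhard's inequality \cite{Eh} says that for a Gaussian measure $\mu$ the function $\Phi^{-1}\circ\mu$ is concave under Minkowski combinations of convex sets. So $h$ is concave in $\zeta$. Second, for a fixed interval $J$ we have $\mathbf P\{\max_JZ>t\}=O(t^2(1-\Phi(t)))$ as $t\to\infty$ \cite{Pi}. Moreover, $\mathbf P\{\max_JZ\leqslant-1\}>0$, and $1-\Phi(t-s)\geqslant e^{ts-s^2/2}(1-\Phi(t))$ for $s\geqslant0$. These three relations give
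\begin{equation}
h(t\mathbf 1,\lambda)\geqslant t-C\,\frac{\ln(3+t)}{2+t},\qquad t\geqslant-1.\label{diag}
\end{equation}
Consequently $z_*-C\leqslant h(z,\lambda)\leqslant z_*$. The concave function $t\mapsto h(z+t\mathbf 1,\lambda)$ has slope $1$ at infinity, so
\begin{equation}
1\leqslant Dh(z,\lambda)\leqslant h(z,\lambda)-h(z-\mathbf 1,\lambda)\leqslant C.\label{Dh}
\end{equation}

The value of $Q$ is unchanged when $\zeta$ is multiplied by $t$ and the covariance matrix by $t^2$. Hence $\sum_{i,j}\rho_{ij}\partial_i\partial_jQ=-\zeta\cdot\nabla Q$. By Plackett's identity and the inequality $-\rho\ln\rho\leqslant1-\rho$,
$$
0\leqslant-2\lambda\frac{\partial Q}{\partial\lambda}\leqslant\sum_{i,j}(1-\rho_{ij})\partial_i\partial_jQ=D^2Q+\zeta\cdot\nabla Q.
$$
Concavity gives $D^2h\leqslant0$ and $z\cdot\nabla h\leqslant h+tDh-h(t\mathbf 1,\lambda)$ at $\zeta=z$, for every $t$. So at $\zeta=z$
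$$
0\leqslant-2\lambda\frac{\partial h}{\partial\lambda}\leqslant h-h(t\mathbf 1,\lambda)+tDh-h\,(Dh)^2.
$$
If $h\geqslant0$, take $t=h$. By (\ref{diag}) and (\ref{Dh}), the right-hand side is at most $C\ln(3+h)/(2+h)\leqslant C\ln(1+r)/r$. If $h<0$, then $r\leqslant C$, and $t=0$ gives the same bound. Thus
$$
h(z,1-\delta)-h(z,1+\delta)\leqslant\frac{C\ln(1+r)}{\sqrt n},
$$
and $h(z,1)$ lies between these two values. By (\ref{Dh}) and concavity, the shift of the levels in (\ref{sand}) adds at most $C/\sqrt n$. \qed

\medskip

\textsl{Remark.} Unlike (\ref{ZS}), for $d\geqslant2$ the theorem is not universal. Its restrictions enter only in step 4, and the constants $\frac1{10}$ and $4$ are not optimized. Steps 1--3 hold for any path satisfying a), b), c). So every such path along which the ratios $a_j/N$ converge in $(0,1)$ gives a bound by a Brownian bridge at the limiting times.

The theorem can also be applied piecewise to an arbitrary boundary. The events $\{X_{n,p_j}\leqslant k_j\}$ are increasing in the independent variables $U_i$, so they are associated \cite{EPW}. One may therefore divide the points into groups, each being a single point or having $V\leqslant\frac1{10}$, and multiply the bounds (\ref{low}) for the groups. Inequality (\ref{up}) for any admissible subset of the points is an upper bound for the whole set.

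\end{document}
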